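# Exponential Tightness of the Shannon Lower Bound for Gaussian Sources with Memory under Convex Distortion Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian sources with memory, the rate-distortion function is known under squared error, while for other distortion measures one relies on the Shannon lower bound. In this paper, we determine the exponential order of the error of this bound. The source is a stationary Gaussian process or random field, possibly vector-valued, with a continuous positive definite spectral density. The distortion is a convex coercive function of the error divided by a resolution $\Delta$, and its average is held fixed. We prove that the gap to the bound is $\exp\{-(\Theta+o(1))/\Delta^2\}$ as $\Delta\to0$, and we give $\Theta\in(0,\infty]$ by an explicit formula. It depends on the source only through the interpolation error covariance, and on the distortion measure only through the domain and the complex zeros of one Laplace transform. For a scalar source with interpolation error variance $\sigma_I^2$, reproduced within $\varepsilon$ at every sample, the gap is $\exp\{-(\pi^2+o(1))\sigma_I^2/\varepsilon^2\}$. We also evaluate $\Theta$ for the $\varepsilon$-insensitive and absolute-magnitude distortion measures.

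## I. Introduction

Under squared error, the rate-distortion function of a stationary Gaussian source is given by reverse water-filling. If the spectrum is bounded away from zero, it equals the Shannon lower bound (SLB) at small distortion [2], [3]. Many applications impose another criterion, such as a guaranteed error bound on every sample [4] or the $\varepsilon$-insensitive loss [1]. Equality in the SLB on a finite block requires the source to be the sum of the reproduction and an independent maximum-entropy noise. By Cramér's theorem [5], this is impossible for a Gaussian source unless the noise is Gaussian. The question is then how far the rate-distortion function lies above the SLB.

Linkov [6], Linder and Zamir [7] and Koch [8] proved that the gap vanishes at high resolution. Kostina [9] obtained bounds linear in the resolution for smooth densities. Tan and Yao [10] evaluated the rate-distortion function of the memoryless Gaussian source under absolute error. For the $\varepsilon$-insensitive loss, Watanabe [1] proved that the gap is positive for memoryless Laplacian and Gaussian sources, and that it is $O(\varepsilon^2)$ at zero distortion. He proposed the extension to vector sources and to variations of the loss. For sources with memory under a guaranteed error bound $\varepsilon$, the recent estimate of Cont and Heidari [11] is also $O(\varepsilon^2)$. Two related results concern memoryless channels. Yihan Zhang [12] found the capacity under uniform noise by periodization, and Yixing Zhang [13] connected the zeros of a moment generating function with the low-SNR expansion of the minimum mean-square error.

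In this paper, we find the exact exponent of the gap for Gaussian processes and fields with a continuous positive definite spectral density, under convex coercive losses. For example, consider a scalar source with spectral density $S$, reproduced within $\varepsilon$ at every sample. As $\varepsilon\to0$, its minimum rate is

$$
\frac12\int\log\frac{2\pi e\,S(f)}{(2\varepsilon)^2}\,df+\exp\Big\{-\frac{\pi^2+o(1)}{\varepsilon^2}\Big(\int\frac{df}{S(f)}\Big)^{-1}\Big\}. \tag{1}
$$

The first term is the SLB, and is governed by the error of predicting a sample from the past. The second is governed by the error of interpolating it from all other samples.

Memory is the main difficulty. Splitting off a white component of the source yields only $\min S$ in the exponent. Coding separate blocks loses a boundary term, which exceeds the gap unless the blocks are exponentially large. We instead deconvolve the source on small sets of sites and glue these local solutions into a single positive reproduction density. The tools are classical: the dual characterization of the rate-distortion function [2], [14], Wick polynomials [15], and polymer expansions [16], [17].

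## II. Rate-Distortion Function and the Shannon Lower Bound

### A. Source

Let $(X_i)_{i\in\mathbf Z^d}$ be a centered stationary Gaussian field with values in $\mathbf R^\ell$. We assume that its spectral density matrix $S(f)$ is continuous and positive definite on the torus $\mathbf R^d/\mathbf Z^d$. Put

$$
K=\Big(\int S(f)^{-1}df\Big)^{-1},\qquad |a|_K=(a^{\mathsf T}Ka)^{1/2}.
$$

By Kolmogorov's interpolation formula, $K$ is the conditional covariance of $X_0$ given all other samples [18]. For $\ell=1$ we write $K=\sigma_I^2$.

### B. Loss Function

Let $\rho:\mathbf R^\ell\to[0,\infty]$ be convex, lower semicontinuous and finite on a nonempty open set, with $\min\rho=0$ and $\rho(z)\to\infty$ as $|z|\to\infty$. For $s>0$, let $g_s$ be the probability density proportional to $e^{-s\rho}$. We fix a distortion level $D$ and a density $g$ in one of two ways.

* **(a)** $D=\int\rho\,g_s>0$ for some $s>0$, and $g=g_s$. If $\rho$ is finite everywhere, every $D>0$ has this form.
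* **(b)** $D=0$, the set $\{\rho=0\}$ has positive volume, and $g$ is uniform on it.

Case (b) describes guaranteed error bounds. In both cases $g$ is log-concave.

The rate-distortion function at resolution $\Delta$, in nats per site, is the limit over growing cubes $\Lambda$,

$$
R_\Delta(D)=\lim_\Lambda\frac1{|\Lambda|}\inf\Big\{I(X_\Lambda;Y_\Lambda):\ \frac1{|\Lambda|}\sum_{i\in\Lambda}\mathbf E\,\rho\Big(\frac{X_i-Y_i}{\Delta}\Big)\le D\Big\}.
$$

### C. Shannon Lower Bound

The SLB is

$$
R_{L,\Delta}(D)=\frac12\int\log\det\big(2\pi e\,S(f)/\Delta^2\big)\,df-h(g).
$$

Put $\lambda=\Delta^{-2}$ and let $p_\Lambda$ be the density of $X_\Lambda/\Delta$. With $g^\Lambda$ the product density and KL the relative entropy, define

$$
\Gamma(p_\Lambda,g)=\inf_q\mathrm{KL}(p_\Lambda\,\|\,q*g^\Lambda),
$$

where $q$ ranges over probability distributions.

We use the standard reformulation as a minimization over the reproduction distribution [2], [14]. For a source $X$ and slope $s'$, it reads

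$$
\inf_Y\Big\{I(X;Y)+s'\sum_i\mathbf E\rho(X_i-Y_i)\Big\}=\inf_q\Big\{-\mathbf E\log\int e^{-s'\sum_i\rho(X_i-y_i)}q(dy)\Big\}.
$$

Taking the Legendre transform, we find that in case (a) the gap per site between the rate-distortion function and the SLB on $\Lambda$ is

$$
\sup_{s'>0}\Big\{\frac{\Gamma(p_\Lambda,g_{s'})}{|\Lambda|}-\mathrm{KL}(g_s\|g_{s'})\Big\}. \tag{2}
$$

The expression in braces is concave in $s'$. In case (b) the gap on $\Lambda$ is $\Gamma(p_\Lambda,g)/|\Lambda|$. In both cases it converges to $R_\Delta(D)-R_{L,\Delta}(D)$ as $\Lambda$ grows.

### D. Exponent of the Gap

Let $M(w)=\int e^{w\cdot z}g(z)\,dz$, where $w\in\mathbf C^\ell$ and the dot product is bilinear. Let $\mathcal D$ be the interior of the set of real points where $M$ is finite; it contains $0$. We call $w$ **singular** if $\operatorname{Re}w\notin\mathcal D$ or $M(w)=0$. For $\alpha,\beta\ge0$, define

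$$
\tau(\beta,\alpha)=\begin{cases}\alpha^2+\beta^2,&\beta\le\alpha,\\ (\alpha+\beta)^2/2,&\beta\ge\alpha,\end{cases}
$$

and put

$$
\Theta=\inf\big\{\tau(|\operatorname{Re}w|_K,\,|\operatorname{Im}w|_K):\ w\text{ singular}\big\}\in(0,\infty]. \tag{3}
$$

**Theorem 1.** *Under the assumptions of Sections II-A and II-B,*

$$
\lim_{\Delta\to0}-\Delta^2\log\big(R_\Delta(D)-R_{L,\Delta}(D)\big)=\Theta,
$$

*with the convention $-\log0=\infty$.*

Sections III and IV prove the two halves of the theorem. We note that

$$
\sqrt{\tau(\beta,\alpha)}=\max_{\pi/4\le\varphi\le\pi/2}(\beta\cos\varphi+\alpha\sin\varphi).
$$

Hence $\tau$ is nondecreasing in each argument, and in any dimension the set

$$
\Omega(r)=\{w:\tau(|\operatorname{Re}w|,|\operatorname{Im}w|)\le r^2\}
$$

is compact and convex. It contains the complex ball of radius $r$ and the real ball of radius $\sqrt2\,r$.

## III. General Lower Bound

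Each singular point gives a test that distinguishes the source from every convolution with $g$. In this section, $c,C>0$ do not depend on $\lambda$.

**Lemma 1.** *Let $U\sim N(0,\lambda I_m)$, and let $Z$ have a log-concave density on $\mathbf R^m$. Let $w$ be singular for the Laplace transform of $Z$, and let $t^2/2>\tau(|\operatorname{Re}w|,|\operatorname{Im}w|)$ with $t>0$. For large $\lambda$ there is a bounded function $\phi\ge1/2$ such that*

$$
\sup_y\mathbf E\,\phi(y+Z)\le1,\qquad \mathbf E\log\phi(U)\ge c\lambda^{-1/2}e^{-\lambda t^2/2}.
$$

*Proof.* We construct $\psi$ with $|\psi|\le C$, $\mathbf E\psi(y+Z)\le0$ for all $y$, and $\mathbf E\psi(U)>0$. We then take $\phi=1+\gamma\psi$ with $0<\gamma\le1/(2C)$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the best $\gamma$ gives

$$
\mathbf E\log\phi(U)\ge c\min\Big\{\mathbf E\psi(U),\ \frac{(\mathbf E\psi(U))^2}{\mathbf E\psi(U)^2}\Big\}. \tag{4}
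$$

Put $T=t\lambda$.

*Case 1: $\mathbf Ee^{t'v\cdot Z}=\infty$ for some unit vector $v$ and some $0<t'<t$.* The function $\bar F(u)=\mathbf P(v\cdot Z>u)$ is log-concave. Hence $\bar F(u+1)\ge e^{-t'}\bar F(u)$ for all $u$, since a single violation would make that expectation finite. Thus

$$
\psi(x)=e^{-t'}1\{v\cdot x>T\}-1\{v\cdot x>T+1\}
$$

satisfies $\mathbf E\psi(y+Z)\le0$. With $P=\mathbf P(v\cdot U>T)$, we have $\mathbf E\psi(U)\ge(e^{-t'}-e^{-t})P$ and $\mathbf E\psi(U)^2\le P$. The claim follows from (4).

*Case 2: otherwise.* After decreasing $t$ slightly, we may assume that the closed ball of radius $t$ lies in the interior of the domain of the Laplace transform. Write $w=\beta v+\mathrm ia$ with $|v|=1$ and $\beta\ge0$, and put $\alpha=|a|$. We have $t>\alpha+\beta$, so $w$ is a zero of the transform. With $u=v\cdot x$, define

$$
f(x)=\operatorname{Re}\exp(w\cdot x-\beta T-\mathrm i\lambda\beta\,a\cdot v),\qquad \nu(x)=\min\{1,e^{t(u-T)}\}.
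$$

Then $|f|\le e^{\beta(u-T)}$ and $\mathbf Ef(y+Z)=0$.

The mean of $f1\{u\le T\}$ at $y+Z$ is at most $1$. It also equals minus the mean of $f1\{u>T\}$, which is at most $Ce^{t(v\cdot y-T)}$ in absolute value. Hence it is at most $C\nu(y)$. On the other hand,

$$
\mathbf E\nu(y+Z)\ge\nu(y)\,\mathbf E\min\{1,e^{tv\cdot Z}\}.
$$

Therefore $\psi=f1\{u\le T\}-C'\nu$ satisfies $\mathbf E\psi(y+Z)\le0$ for a large constant $C'$.

We have $\mathbf Ee^{t(v\cdot U-T)}=e^{-\lambda t^2/2}$ and

$$
\mu:=\mathbf Ef(U)=e^{-\lambda t^2/2}\,e^{\lambda((t-\beta)^2-\alpha^2)/2}.
$$

Since $t-\beta>\alpha$, it follows that $\mathbf E\psi(U)\ge\mu/2$ for large $\lambda$. Also $\psi^2\le C\min\{1,e^{2\beta(u-T)}\}$.

If $2\beta\ge t$, then $\mathbf E\psi(U)^2\le Ce^{-\lambda t^2/2}\le C\mu$. If $2\beta<t$, then $\mathbf E\psi(U)^2\le Ce^{2\lambda\beta(\beta-t)}$, so that

$$
\mu^2/\mathbf E\psi(U)^2\ge ce^{-\lambda(\alpha^2+\beta^2)}.
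$$

In the latter case $\alpha^2+\beta^2\le\max\{\tau(\beta,\alpha),2\beta^2\}\le t^2/2$. In both cases (4) gives the claim. ∎

We now apply the lemma to the field. Fix a cube $\Lambda_0\ni0$, let $\Sigma$ be the covariance of $X_{\Lambda_0}$, and put $K_0=((\Sigma^{-1})_{00})^{-1}$. This is the conditional covariance of $X_0$ given the rest of $\Lambda_0$, and it tends to $K$ as $\Lambda_0$ grows to $\mathbf Z^d$.

Let $\zeta$ be singular for $M$, and set $w_i=(\Sigma^{-1})_{i0}K_0\zeta$. Since $w_0=\zeta$, the point $w$ is singular for $g^{\Lambda_0}$. Moreover,

$$
|\Sigma^{1/2}\operatorname{Re}w|=|\operatorname{Re}\zeta|_{K_0},\qquad |\Sigma^{1/2}\operatorname{Im}w|=|\operatorname{Im}\zeta|_{K_0}.
$$

After the change of variables $\Sigma^{-1/2}$, Lemma 1 gives a function $\phi$ of the block $\Lambda_0$ whenever $t^2/2>\tau(|\operatorname{Re}\zeta|_{K_0},|\operatorname{Im}\zeta|_{K_0})$.

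Tile a large cube $\Lambda$ by translates of $\Lambda_0$, and let $\Phi$ be the product of the translates of $\phi$. For every $q$ we have $\int\Phi\,(q*g^\Lambda)\le1$. Jensen's inequality and stationarity then give

$$
\mathrm{KL}(p_\Lambda\|q*g^\Lambda)\ge\mathbf E\log\Phi(X_\Lambda/\Delta)\ge\frac{|\Lambda|}{|\Lambda_0|}\,c\lambda^{-1/2}e^{-\lambda t^2/2}.
$$

By (2), the gap on $\Lambda$ is at least $\Gamma(p_\Lambda,g)/|\Lambda|$. Letting $\Lambda$ grow, then $\Delta\to0$, and finally optimizing over $t$, $\Lambda_0$ and $\zeta$, we obtain

$$
\limsup_{\Delta\to0}-\Delta^2\log\big(R_\Delta(D)-R_{L,\Delta}(D)\big)\le\Theta.
$$

## IV. General Upper Bound

### A. Reduction to Markov Sources

Let $\Lambda$ be a finite graph. For $A\subset\Lambda$, let $N(A)$ consist of $A$ and its neighbors. The following bound is uniform in the size of the graph.

**Theorem 2.** *Suppose that $|N(i)|\le\kappa$ for every site $i$. Let $J$ be positive definite with $\ell\times\ell$ blocks, where $J_{ii}=I$ and $J_{ij}=0$ for $j\notin N(i)$. Let $p$ be the density of $N(0,\lambda J^{-1})$. Let $g$ be a probability density on $\mathbf R^\ell$ whose Laplace transform has no singular point in $\Omega(r_1)$ and satisfies $1/H\le|M|\le H$ there. If $0<\Theta'<r_1^2$, then*

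$$
\Gamma(p,g)\le|\Lambda|\,e^{-\lambda\Theta'}
$$

*for all $\lambda$ above a threshold depending only on $\ell,\kappa,r_1,H$ and $\Theta'$.*

We first deduce the remaining half of Theorem 1. Fix $0<\Theta'<\Theta$. Take a Fejér mean of $S^{-1}$ that is within $\delta$ of it, and add $\delta I$. This gives a trigonometric polynomial $\hat J\ge S^{-1}$ with constant term $K^{-1}+\delta I$.

Let $J$ be the restriction to a cube $\Lambda$ of the Toeplitz operator with symbol $\hat J$. The inverse of a compression of a positive operator is at most the compression of its inverse. Hence $J^{-1}\le\operatorname{Cov}(X_\Lambda)$, and $p_\Lambda$ is the convolution of $p=N(0,\lambda J^{-1})$ with another distribution. By data processing,

$$
\Gamma(p_\Lambda,g)\le\Gamma(p,g). \tag{5}
$$

For small $\delta$, the exponent (3) with $(K^{-1}+\delta I)^{-1}$ in place of $K$ still exceeds $\Theta'$. After a linear change of coordinates in $\mathbf R^\ell$ that makes $J_{ii}=I$, Theorem 2 applies with constants independent of $\Lambda$. This settles case (b).

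In case (a), Hölder's inequality and dominated convergence show that, for $s'$ near $s$, the transform of $g_{s'}$ is defined near $\Omega(r_1)$ and converges to $M$ uniformly there as $s'\to s$. Thus Theorem 2 holds uniformly for $s'$ in a closed interval around $s$. On this interval the braces in (2) are at most $e^{-\lambda\Theta'}$. They are nonnegative at $s$, and negative at both endpoints when $\lambda$ is large. By concavity, they are negative outside the interval. Hence, in both cases,

$$
R_\Delta(D)-R_{L,\Delta}(D)\le e^{-\Theta'/\Delta^2}
$$

for small $\Delta$. It remains to prove Theorem 2.

### B. Notation

Choose $b,b_1,r$ with $\Theta'<b^2/2<b_1^2/2<r^2<r_1^2$, and put

$$
k=\lceil\lambda b^2/2\rceil,\qquad n=\lfloor\lambda/\sqrt{\log\lambda}\rfloor.
$$

From now on $\lambda$ is large, and the constants $c,C>0$ depend only on the parameters of Theorem 2. We write $\delta_\lambda$ for any quantity bounded by $\exp(-\lambda b^2/2+o(\lambda))$, uniformly in the graph and in the sets considered. Note that $C^n=e^{o(\lambda)}$, $\|J_{ij}\|\le1$ and $\|J\|\le\kappa$.

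We use the coordinates $\theta=Jx/\lambda$. Under $p$, we have $\theta\sim N(0,J/\lambda)$. Call two sets *separated* if they are disjoint and no edge joins them. The restrictions of $\theta$ to pairwise separated sets are independent.

For $A\subset\Lambda$, let $T_Af$ be $p^{-1}$ times the convolution of $pf$ with $g^A$ in the coordinates of $A$. Explicitly, with $z$ vanishing outside $A$,

$$
T_Af(\theta)=\int g^A(z)\,e^{\theta\cdot z-z\cdot Jz/(2\lambda)}f(\theta-Jz/\lambda)\,dz. \tag{6}
$$

This operator preserves positivity and expectations. If $f$ depends only on $\theta_A$, so does $T_Af$.

For $|A|\le n$, we call a function **negligible** on $A$ if it equals $e_1+e_2$, where $e_1,e_2$ are functions of $\theta_A$ and

$$
\mathbf E|e_1|\le\delta_\lambda,\qquad\mathbf Ee_2^2\le\delta_\lambda.
$$

This property is preserved under domination in absolute value, multiplication by $C^n$, and sums of $C^n$ terms. Let $\mathcal B_A$ be the event that $|\theta_i|>b$ for some $i\in A$. Since $\mathbf P(\mathcal B_A)\le\delta_\lambda$, a function $f$ that is negligible on $A$ satisfies

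$$
(\mathbf Ef)^2\le\delta_\lambda,\qquad\mathbf E\min\{1,f^2\}\le\delta_\lambda,\qquad\mathbf E[|f|;\mathcal B_A]\le\delta_\lambda. \tag{7}
$$

**Lemma 2.** *If $f$ is negligible on $A$, so is $T_Af$.*

*Proof.* We have $\mathbf E|T_Ae_1|\le\mathbf E|e_1|$ and $(T_Ae_2)^2\le T_A1\cdot T_A(e_2^2)$. Outside $\mathcal B_A$, Eq. (6) gives $T_A1\le\prod_{i\in A}M(\theta_i)\le C^n$. Hence $\mathbf E[(T_Ae_2)^2;\mathcal B_A^c]\le\delta_\lambda$.

By the Cauchy–Schwarz inequality, it now suffices to show that $\mathbf E[T_A1;\mathcal B_A]\le\delta_\lambda$. This expectation is the probability that $|\theta_i+(JZ)_i/\lambda|>b$ for some $i\in A$, where $Z\sim g^A$ is independent of $\theta$. For a unit vector $v$,

$$
\mathbf E\exp\{b\,v\cdot(\lambda\theta_i+(JZ)_i)\}\le H^\kappa e^{\lambda b^2/2}.
$$

Chernoff's bound and a union bound over $i$ and a $1/\lambda$-net of unit vectors give the claim. ∎

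### C. Deconvolution on Small Sets

For a polynomial $P$, its Wick polynomial is $\mathcal WP(\theta)=\mathbf E_\xi P(\theta+\mathrm i\xi)$, where $\xi\sim N(0,J/\lambda)$. Write $F_{\le k}$ for the Taylor polynomial of $F$ at $0$ of total degree at most $k$. Put $M_A(w)=\prod_{i\in A}M(w_i)$. Our approximate solution of $T_Au=1$ is

$$
u_A=\mathcal W\big[(1/M_A)_{\le k}\big].
$$

For real $\theta_i$, let $\bar M(\theta_i)$ be the value of $M$ at the nearest point of the ball of radius $b_1$. The function $\log\bar M$ is bounded and Lipschitz, and it vanishes at $0$. Put $\bar M_A=\prod_{i\in A}\bar M(\theta_i)$, and define

$$
f_A=\sum_{B\subset A}(-1)^{|A\setminus B|}\bar M_Bu_B,\qquad\text{so that}\qquad\bar M_Uu_U=\sum_{A\subset U}f_A. \tag{8}
$$

**Lemma 3.** *There is a constant $C_1\ge1$ such that, with $\eta=C_1\lambda^{-1/2}$, the following functions are negligible on $A$ whenever $1\le|A|\le n$:*

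1. $T_Au_A-1$;
2. $(|f_A|-\eta^{|A|})_+$;
3. $u_A-\prod_lu_{A_l}$, *if $A$ is the union of pairwise separated sets $A_l$.*

*Proof.* Put $a=|A|$ and $m=\ell a$. Let $J_A$ be the principal submatrix on $A$, and write $\theta_A=J_A^{1/2}\vartheta$, so that $\vartheta\sim N(0,I_m/\lambda)$. We make the same substitution in the complex variable $w$.

The block rows $\Pi_i$ of $J_A^{1/2}$ are real contractions, so they map $\Omega(r_1)$ into $\Omega(r_1)$. Thus $M_A(w)=\prod_iM(\Pi_iw)$ and its reciprocal are holomorphic near $\Omega(r_1)\subset\mathbf C^m$ and bounded by $H^a$ on it.

*Contour integrals.* Define the holomorphic form

$$
\omega_\vartheta=\mathrm i^{-m}(\lambda/2\pi)^{m/2}e^{\lambda(w-\vartheta)\cdot(w-\vartheta)/2}\,dw_1\wedge\dots\wedge dw_m.
$$

Let $\vartheta'$ be the point nearest to $\vartheta$ in the ball of radius $b$. A contour shift, followed by (6) and Fubini's theorem, gives

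$$
\mathcal WP=\int_{\operatorname{Re}w=\vartheta'/2}P\,\omega_\vartheta,\qquad T_A\mathcal WP=\int_{\operatorname{Re}w=\vartheta'/2}M_AP\,\omega_\vartheta. \tag{9}
$$

If $\operatorname{Re}w$ lies on the segment from $\vartheta'/2$ to $\vartheta'$, expanding $|\operatorname{Re}w-\vartheta|^2$ shows that

$$
|\omega_\vartheta|\le e^{\lambda|\vartheta|(|\vartheta|-b)_+/2}\,|\omega_{\vartheta'}|. \tag{10}
$$

Since $k\le(1-c)\lambda r^2$, we have $(|w|/r)^k\le\exp\{(1-c)\lambda|w|^2/2-\lambda b^2/4\}$. Together with (10), this yields

$$
\int_{\operatorname{Re}w=\vartheta'/2}(|w|/r)^k|\omega_\vartheta|\le C^a\chi(\vartheta),\qquad
\chi(\vartheta)=\begin{cases}e^{\lambda(|\vartheta|^2-b^2)/4},&|\vartheta|\le b,\\ e^{\lambda|\vartheta|(|\vartheta|-b)/2},&|\vartheta|>b.\end{cases} \tag{11}
$$

In polar coordinates, both $\mathbf E[\chi^2;|\vartheta|\le b]$ and $\mathbf E[\chi;|\vartheta|>b]$ are at most $C(e\lambda b^2/m)^{m/2}e^{-\lambda b^2/2}$. Since $m=o(\lambda)$, the function $\chi$ is negligible.

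Let $F$ be holomorphic near $\Omega(r_1)$ and bounded by $C^a$ on it. By Cauchy's estimate, its homogeneous Taylor parts satisfy

$$
|F_j(w)|\le C^a(|w|/r_1)^j. \tag{12}
$$

Consequently,

$$
|F-F_{\le k}|\le C^a(|w|/r)^k\quad(|w|\le r),\qquad|F_{\le k}|\le C^a(|w|/r)^k\quad(|w|\ge r). \tag{13}
$$

*Part 1.* Take $F=1/M_A$. On the plane in (9), we have $|M_A|\le M_A(\vartheta'/2)\le H^a$. By (13), $|M_AF_{\le k}-1|\le C^a(|w|/r)^k$ on the whole plane. Since $\int\omega_\vartheta=1$, Eqs. (9) and (11) give $|T_Au_A-1|\le C^a\chi$.

*Part 2.* Fix $\theta$. Then $f_A(\theta)$ is the value at $\theta$ of $\mathcal WF_{\le k}$, where

$$
F(w)=\prod_{i\in A}\Big(\frac{\bar M(\theta_i)}{M(\Pi_iw)}-1\Big).
$$

Put $r_*^2=r^2-|\vartheta'|^2/4$. By (9), (11) and (13), $f_A$ differs by at most $C^a\chi$ from the integral of $F\omega_\vartheta$ over the disc $\{\vartheta'/2+\mathrm i\xi:|\xi|\le r_*\}$. Deform this disc linearly, keeping its boundary fixed, into the cone

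$$
w(\xi)=\Big(1-\frac{|\xi|}{2r_*}\Big)\vartheta'+\mathrm i\xi,\qquad|\xi|\le r_*.
$$

The deformation stays in the convex set $\Omega(r)$, because $|\vartheta'|<\sqrt2\,r$. The form $F\omega_\vartheta$ is closed, so Stokes' theorem shows that the integral is unchanged.

We have $|\vartheta'|^2/(4r_*^2)\le b^2/(4r^2-b^2)<1$. Hence, on the cone, the Jacobian has modulus at most $2$, and

$$
|w-\vartheta'|\le2|\xi|,\qquad|\omega_{\vartheta'}|\le2(\lambda/2\pi)^{m/2}e^{-c\lambda|\xi|^2}d\xi.
$$

If $|\vartheta|>b$, Eq. (10) bounds the cone integral by $C^a\chi$.

If $|\vartheta|\le b$, then $\vartheta'=\vartheta$ and $\bar M(\theta_i)=M(\Pi_i\vartheta)$. The function $1/M$ is Lipschitz on $\Omega(r)$. By the arithmetic–geometric mean inequality and $\|J_A\|\le\kappa$,

$$
|F(w)|\le\prod_{i\in A}C|\Pi_i(w-\vartheta)|\le(C|\xi|^2/a)^{a/2}\le(C/\lambda)^{a/2}e^{c\lambda|\xi|^2/2}.
$$

The cone integral is then at most $(C_1\lambda^{-1/2})^a$. In both cases $|f_A|\le\eta^a+C^a\chi$.

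*Part 3.* Wick polynomials of homogeneous polynomials of different degrees are orthogonal. Also $\mathbf E(\mathcal WP)^2=\mathbf E|P(\zeta)|^2$ for $P$ with real coefficients, where $\zeta$ has independent circular Gaussian coordinates of variance $1/\lambda$. Both facts follow from the orthogonality of Hermite polynomials [15].

Let $F^{(l)}=1/M_{A_l}$ and $m_l=\ell|A_l|$. From (12),

$$
\mathbf E(\mathcal WF^{(l)}_j)^2\le C^{m_l}\,j!\binom{m_l+j-1}{j}(\lambda r_1^2)^{-j}.
$$

The map $\mathcal W$ is multiplicative over separated sets. Hence $\prod_lu_{A_l}-u_A$ is the orthogonal sum of the products $\prod_l\mathcal WF^{(l)}_{j_l}$ with all $j_l\le k$ and $\sum_lj_l>k$. Since $e^jj!\le e(j+1)(\lambda r^2)^j$ for $j\le k$, its second moment is at most

$$
e^{-k}\prod_l\sum_{j\le k}e^j\,\mathbf E(\mathcal WF_j^{(l)})^2
\le e^{-k}\prod_lC^{m_l}\sum_{j\ge0}(j+1)\binom{m_l+j-1}{j}\Big(\frac r{r_1}\Big)^{2j}\le C^ae^{-k}.
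$$

This is at most $\delta_\lambda$. ∎

### D. Reproduction Density

Call a real function $v$ on subsets of $\Lambda$ *multiplicative* if $v(\emptyset)=1$ and $v(A\cup B)=v(A)v(B)$ for separated $A,B$. The symbol $\sum'$ denotes a sum over nonempty connected sets. We use the standard fact that at most $C^a$ connected sets of size $a$ contain, or are adjacent to, a given site.

The next lemma is a form of the polymer expansion [16]. We include the proof, which follows Dobrushin's induction [17].

**Lemma 4.** *Let $v$ be multiplicative, with $|v(A)|\le\eta_0^{|A|}$ for all $A\subset V$, where $\eta_0=\eta_0(\kappa)$ is small enough. Put $\Xi_U=\sum_{A\subset U}v(A)$. For $i\in U\subset V$, we have $1/2\le\Xi_U/\Xi_{U\setminus i}\le2$ and*

$$
\Big|\log\Xi_U-{\sum_{A\subset U}}'v(A)\Big|\le{\sum_{A\subset U}}'C^{|A|}v(A)^2.
$$

*Proof.* Classifying sets by the component that contains $i$, we get

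$$
\frac{\Xi_U}{\Xi_{U\setminus i}}=1+{\sum_{i\in A\subset U}}'v(A)\frac{\Xi_{U\setminus N(A)}}{\Xi_{U\setminus i}}. \tag{14}
$$

The last ratio is a product of at most $\kappa|A|$ reciprocals of one-site ratios for smaller sets. By induction it lies in $(0,2^{\kappa|A|}]$. The sum is then at most $1/2$ in absolute value, which proves the first claim.

Put $t_j=\sum'2^{\kappa|A|}|v(A)|$, summed over $A\subset U$ with $j\in N(A)$. By (14), every one-site ratio at $j$ within $U$ is $1+O(t_j)$. So the last ratio in (14) is $1+O(2^{\kappa|A|}\sum_{j\in N(A)}t_j)$.

Take logarithms in (14) and remove the sites of $U$ one at a time. Each connected $A$ occurs exactly once, and the total error is $O(\sum_jt_j^2)$. By the Cauchy–Schwarz inequality, $t_j^2\le\sum'C^{|A|}v(A)^2$ over the same sets $A$. Summing over $j$ completes the proof. ∎

For connected $A$ with $|A|\le n$, let $\tilde f_A$ be $f_A$ clipped to $[-\eta^{|A|},\eta^{|A|}]$. For connected $A$ with $|A|>n$, let $\tilde f_A=0$. Extend $\tilde f$ multiplicatively, and define

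$$
Q_U=\bar M_U^{-1}\sum_{A\subset U}\tilde f_A,\qquad\mathcal Z_U=T_UQ_U,\qquad v(A)=\sum_{B\subset A}(-1)^{|A\setminus B|}\mathcal Z_B.
$$

Lemma 4, applied to $\tilde f$, shows that $Q_U$ is bounded and that $Q_U\ge cQ_{U\setminus i}>0$ everywhere. We take the reproduction density

$$
q=pQ_\Lambda/\mathbf EQ_\Lambda.
$$

Then $q*g^\Lambda=p\mathcal Z_\Lambda/\mathbf E\mathcal Z_\Lambda$, and

$$
\mathrm{KL}(p\|q*g^\Lambda)=\log\mathbf E\mathcal Z_\Lambda-\mathbf E\log\mathcal Z_\Lambda. \tag{15}
$$

By (6), $\mathcal Z$ is multiplicative. Hence so is $v$, and by independence so is $\mathbf Ev$. Moreover, $\mathcal Z_U=\sum_{A\subset U}v(A)$.

**Lemma 5.** *Put $\eta_1=C\eta^{1/\kappa^2}$, with $C$ large enough.*

1. *If $1\le|A|\le n$, then $v(A)$ is negligible on $A$.*
2. *For every $A$, $|v(A)|\le\eta_1^{|A|}$ at all points with $\max_{i\in A}|\theta_i|\le b_1$.*
3. *For every $A$, $|\mathbf Ev(A)|\le\eta_1^{|A|}$.*

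*Proof. Part 1.* Let $A$ have components $A_l$. By (8),

$$
f_A-\prod_lf_{A_l}=\sum_{B\subset A}(-1)^{|A\setminus B|}\bar M_B\Big(u_B-\prod_lu_{B\cap A_l}\Big),
$$

which is negligible by Lemma 3(3).

By Lemma 3(2), $f_{A_l}=\tilde f_{A_l}+e_{1,l}+e_{2,l}$, with errors as in the definition of negligibility. Expand the product over $l$ and use independence. A term containing some $e_{1,l}$ has $L^1$ norm at most $\delta_\lambda$. Every other term, except $\tilde f_A$, has second moment at most $\delta_\lambda$. Thus $f_A-\tilde f_A$ is negligible.

By (8), $Q_U-u_U$ is therefore negligible for $|U|\le n$. Lemmas 2 and 3(1) show that $\mathcal Z_U-1$ is negligible. Finally, $v(A)$ is a signed sum of $2^{|A|}$ such functions.

*Part 2.* Fix $\theta$, and let $z_i$, $i\in A$, be independent with densities $e^{\theta_i\cdot z}g(z)/M(\theta_i)$. Put $L=\{i:|z_i|>\lambda^{1/4}\}$. Since $b_1<\sqrt2\,r_1$, these densities have uniformly exponential tails. Hence $\mathbf P(i\in L)\le\eta$ and $\mathbf E\eta^{-|L|}\le2^{|A|}$.

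For $B\subset A$, let $z^B$ equal $z$ on $B$ and zero elsewhere, and put $\theta^B=\theta-Jz^B/\lambda$. Eq. (6) becomes

$$
\mathcal Z_B=\mathbf E_z\Big[e^{\Phi_B}\sum_{V\subset B}\tilde f_V(\theta^B)\Big],\qquad
\Phi_B=\sum_{j\in B}\Big(\log\frac{\bar M(\theta_j)}{\bar M(\theta^B_j)}-\frac{z_j\cdot(Jz^B)_j}{2\lambda}\Big).
$$

Positivity of $J$ gives $\Phi_B\le C|A|$. The term indexed by $j$ depends on $B$ only through $B\cap N(j)$.

Fix $z$ and $V$. Choose a maximal set $I\subset A$ whose sites are at distance greater than $2$ from each other and from $V\cup L$. Maximality implies

$$
|I|+|V|+|L|\ge|A|/\kappa^2.
$$

Write a set $B\supset V$ as $B_0\cup I'$, where $I'\subset I$ and $B_0\cap I=\emptyset$. Then $\tilde f_V(\theta^B)$ does not depend on $I'$. No $N(j)$ contains two sites of $I$, so

$$
\Phi_B=\Phi_{B_0}+\sum_{i\in I'}\gamma_i,
$$

with $\gamma_i$ independent of $I'$. All $z_j$ within distance $2$ of $I$ have norm at most $\lambda^{1/4}$, so $|\gamma_i|\le C\eta$.

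In the definition of $v(A)$, the alternating sum over $I'$ produces the factor $\prod_{i\in I}(e^{\gamma_i}-1)$. Summing over $B_0$ and $V$, we get

$$
|v(A)|\le C^{|A|}\sum_{V\subset A}\mathbf E_z\,\eta^{|I|+|V|}\le C^{|A|}\eta^{|A|/\kappa^2}\,\mathbf E\eta^{-|L|}\le\eta_1^{|A|}.
$$

*Part 3.* Since $\mathbf E\mathcal Z_B=\mathbf EQ_B$,

$$
\mathbf Ev(A)=\sum_{V\subset A}\mathbf E\Big[\tilde f_V\,\bar M_V^{-1}\prod_{i\in A\setminus V}\big(\bar M(\theta_i)^{-1}-1\big)\Big].
$$

Each factor in the last product is bounded and has $L^1$ norm at most $C\eta$. The set $A\setminus V$ contains at least $|A\setminus V|/\kappa$ pairwise nonadjacent sites, and their factors are independent. Together with $|\tilde f_V|\le\eta^{|V|}$, this proves the claim. ∎

### E. Proof of Theorem 2

Fix $\theta$. Put $B=\{i:|\theta_i|>b\}$ and $G=\Lambda\setminus B$. Since $Q_\Lambda\ge c^{|B|}Q_G$ everywhere,

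$$
\mathcal Z_\Lambda=T_BT_GQ_\Lambda\ge c^{|B|}\,T_B\mathcal Z_G.
$$

In the integral (6) for $T_B$, keep only those $z$ with $|z_i|\le C_0$ for all $i\in B$. Here $C_0$ is chosen so that this ball has $g$-probability at least $1/2$; it depends only on the bound on $M$.

The point $\theta'=\theta-Jz/\lambda$ agrees with $\theta$ outside $N(B)$ and satisfies $|\theta_i'|\le b_1$ on $G$. By Lemma 5(2), Lemma 4 applies to $v$ on $G$ at both points. It gives

$$
\mathcal Z_G(\theta')\ge2^{-\kappa|B|}\mathcal Z_{G\setminus N(B)}(\theta')=2^{-\kappa|B|}\mathcal Z_{G\setminus N(B)}(\theta)\ge4^{-\kappa|B|}\mathcal Z_G(\theta).
$$

Therefore

$$
\log\mathcal Z_\Lambda\ge\log\mathcal Z_G-C\sum_{i\in B}(1+|\theta_i|).
$$

The expectation of the last sum is at most $|\Lambda|\delta_\lambda$.

Apply Lemma 4 to $v$ on $G$ and to $\mathbf Ev$ on $\Lambda$, and substitute in (15). The linear terms cancel except on the events $\mathcal B_A=\{A\not\subset G\}$. We obtain

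$$
\mathrm{KL}(p\|q*g^\Lambda)\le|\Lambda|\delta_\lambda+{\sum_{A\subset\Lambda}}'\Big\{\mathbf E[v(A);\mathcal B_A]+C^{|A|}(\mathbf Ev(A))^2+C^{|A|}\mathbf E[v(A)^2;\mathcal B_A^c]\Big\}.
$$

For $|A|\le n$, each brace is at most $\delta_\lambda$. This follows from Lemma 5(1), Eq. (7), and the bound $|v(A)|\le1$ on $\mathcal B_A^c$. There are at most $|\Lambda|C^n$ such sets.

For $|A|>n$, write $\mathbf E[v(A);\mathcal B_A]=\mathbf Ev(A)-\mathbf E[v(A);\mathcal B_A^c]$. By Lemma 5(2) and (3), these sets contribute at most

$$
|\Lambda|\sum_{a>n}(C\eta_1)^a\le|\Lambda|\,e^{-c\lambda\sqrt{\log\lambda}}.
$$

The total is at most $|\Lambda|\delta_\lambda$. Since $b^2/2>\Theta'$, Theorem 2 follows, and with it Theorem 1. ∎

## V. Evaluation of the Exponent

In this section the source is scalar unless stated otherwise.

### A. Guaranteed Error Bound

Take $\rho(z)=(|z|-1)_+$, $\Delta=\varepsilon$ and $D=0$. Then $M(w)=\sinh(w)/w$, whose zeros are the nonzero multiples of $\mathrm i\pi$. Thus $\Theta=\pi^2\sigma_I^2$, which is (1).

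For a stationary first-order autoregression with coefficient $a$ and innovation variance $\sigma^2$, the gap is therefore

$$
\exp\Big\{-\frac{(\pi^2+o(1))\,\sigma^2}{(1+a^2)\,\varepsilon^2}\Big\}.
$$

For a vector source with a bound $\varepsilon$ on the Euclidean error of every sample, $g$ is uniform on the unit ball. The zeros of $M$ are the points where $-w\cdot w$ is the square of a positive zero of the Bessel function of order $\ell/2$. If $j_{\ell/2}$ is the first such zero, they all satisfy $|\operatorname{Im}w|\ge j_{\ell/2}$. Since $\tau(\beta,\alpha)\ge\alpha^2$, with equality for $\beta=0$, we get

$$
\Theta=j_{\ell/2}^2\,\lambda_{\min}(K),
$$

where $\lambda_{\min}(K)$ is the smallest eigenvalue of $K$.

### B. $\varepsilon$-Insensitive Loss

Keep $\rho(z)=(|z|-1)_+$ and $\Delta=\varepsilon$, and take $D=1/(s(1+s))$. This means that the average $\varepsilon$-insensitive loss is $\varepsilon D$. The factorization in [1] gives

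$$
M(w)=\frac{s^2}{s^2-w^2}\cdot\frac{\cosh w+s\sinh(w)/w}{1+s},\qquad|\operatorname{Re}w|<s.
$$

A zero satisfies $e^{2w}(s+w)=s-w$. Comparing moduli shows that it is purely imaginary. Hence

$$
\Theta=\sigma_I^2\min\{s^2/2,\ \omega_s^2\},
$$

where $\omega_s\in(\pi/2,\pi)$ solves $\omega\cos\omega+s\sin\omega=0$.

The two terms are equal at $s_*=\sqrt2\,(\pi-\arctan(1/\sqrt2))\approx3.572$, that is, at $D\approx0.061$. Above this level the exponent is set by the tail of the noise. Below it, the exponent is set by the first zero.

### C. Other Losses

For absolute error with average $\Delta$, we have $M(w)=1/(1-w^2)$ on $|\operatorname{Re}w|<1$. The gap is $\exp\{-(1+o(1))\sigma_I^2/(2\Delta^2)\}$.

For $\rho(z)=|z|^\gamma$ with $\gamma>1$, the function $M$ is entire of finite order. By the theorems of Hadamard and Marcinkiewicz [5], it has a zero unless $\gamma=2$. Thus $0<\Theta<\infty$ for all $\gamma\ge1$ except $\gamma=2$.

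Both branches of $\tau$ occur at zeros off the axes. For the one-sided loss $\rho(z)=z$ on $[0,T]$, with $\rho=\infty$ elsewhere, the zeros are $s+2\pi\mathrm ij/T$ for integers $j\ne0$. Hence $\Theta=\sigma_I^2\,\tau(s,2\pi/T)$.

### D. Sources with a Gaussian Component

Section IV-A used the source only through (2) and (5), and (5) remains true when an independent term is added to the source. Thus we obtain the following corollary.

**Corollary 1.** *Let $X$, $\rho$, $D$ and $\Theta$ be as in Theorem 1, and let $X'$ be any stationary field with finite variance, independent of $X$. For every $\Theta'<\Theta$ and all small $\Delta$, the rate-distortion function of $X+X'$ exceeds its SLB by at most $e^{-\Theta'/\Delta^2}$.*

## VI. Conclusion

We have determined the exact exponent of the gap to the SLB for stationary Gaussian processes and fields with a continuous positive definite spectral density, under convex coercive difference distortion measures. The SLB gives the rate-distortion function up to an error that is exponentially small in $\Delta^{-2}$. The exponent is determined by the interpolation error of the source and the singular points of the maximum-entropy noise.

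Our result does not give the subexponential factor, and it does not cover spectral densities that vanish. It would also be of interest to find codes of low complexity whose excess rate under a guaranteed error bound is exponentially small.
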